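# The Cost of Perturbation Type Categorization: A Sharp Law of Robustness on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against several perturbation types remain less robust than specialists trained against one type. The PROTECTOR pipeline of Maini et al. [2022] addresses this gap with a small perturbation classifier that routes each input to a specialist. We determine how large such a classifier must be on random mixtures of $N$ Gaussian clusters in $\mathbb R^d$, measuring size by expected description length in nats.

Against the union of $\ell_1$ and $\ell_\infty$ attacks, the best robust accuracy at size $S$ is $\frac12+\frac12\min\{1,S/(N\epsilon_1\epsilon_\infty)\}+o(1)$. This holds when $\epsilon_\infty\to0$, $\epsilon_1/\epsilon_\infty\le d$ is an integer, and $\epsilon_1\epsilon_\infty\gg\ln N+d/N$. If also $\epsilon_1/\epsilon_\infty=o(d)$, there are accurate specialists of negligible size, and a perturbation classifier on top of them must be as large as an optimal stand-alone model.

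For any $k$ compact convex types, we characterize the trade-off between size and accuracy up to a factor 3 in the attack budgets, a Euclidean margin $O(\sqrt{\ln Nk})$, and lower-order terms. A two-stage pipeline attains this characterization. For $\ell_\infty$ attacks of radius $1/8$ in the pixel and frequency domains, with $d\gg\ln N$, each type alone needs size $O(N\ln N)$, while their union needs $\Omega(Nd/\ln^2d)$. We do not claim that the constructions are computationally efficient.

## 1 INTRODUCTION

A model trained against one perturbation type is usually vulnerable to others, and training against a union of types gives up accuracy on each of them [Tramèr and Boneh, 2019, Maini et al., 2020]. Maini et al. [2022] proposed to split the problem. Their pipeline keeps one specialist per type and adds a perturbation classifier $C_{adv}$ that selects among them. They analyze it on a task with two Gaussian clusters, where a simple threshold rule serves as $C_{adv}$. In their experiments, $C_{adv}$ is a small network that trains in minutes.

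If categorization were always this cheap, robustness to many types would reduce to robustness to one type at a time. We therefore ask: *How large must the perturbation classifier be? Does splitting the problem by type make it any cheaper?*

We answer both questions for random Gaussian mixtures with many clusters. Our first result is an asymptotically exact scaling law. In a high-dimensional regime with small per-coordinate perturbations, the optimal accuracy against $\ell_1$ and $\ell_\infty$ attacks grows linearly with model size and saturates at $N\epsilon_1\epsilon_\infty$ nats. The two budgets multiply, even when each is nearly free to defend alone. If the specialists are small, the perturbation classifier must pay for the product.

Our second result covers every finite union of compact convex types. The optimal trade-off between size and accuracy is governed by one geometric quantity: the least energy of a random displacement, dominated by a Gaussian, that no two attacks can cancel. A perturbation classifier followed by specialists attains this trade-off, up to the slack stated in the abstract. The two-stage architecture is thus near-optimal on these tasks, although its first stage need not be small.

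Finally, we give two cases where the gap is wider. Pixel-domain and frequency-domain attacks together can force a model to store $d/\ln^2 d$ nats per cluster, up to a constant, although $O(\ln N)$ suffice for either one. With $k$ types, the cost can grow quadratically in $k$.

## 2 RELATED WORK

**Defenses against multiple perturbation types.** Tramèr and Boneh [2019] construct a distribution on which $\ell_1$ and $\ell_\infty$ robustness are mutually exclusive, and study affine combinations of attacks. On our tasks the types are compatible, and the obstacle is model size. Croce and Hein [2020] observe that the convex hull of an $\ell_1$ ball and an $\ell_\infty$ ball contains large $\ell_p$ balls. We use a similar inclusion for their sum.

**Laws of robustness.** Following a conjecture of Bubeck et al. [2021], Bubeck and Sellke [2021] show that smooth interpolation of isoperimetric data requires overparameterization. In our normalization, their bound is about $N\epsilon^2$ parameters for Euclidean margin $\epsilon$, up to constants and logarithms. Later work treats information-based parameter counts [Kumar et al., 2024], discontinuous classifiers [von Berg et al., 2026], and log-concave data [Peter, 2026]. Kim et al. [2025] bound the size of ReLU networks that robustly memorize worst-case datasets in one $\ell_p$ norm. Each of these results concerns a single norm. We treat unions of types and obtain the leading constant in several cases, including the Euclidean one.

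**Transport and compression.** Couplings are a standard way to bound robust accuracy [Bhagoji et al., 2019], and Dohmatob [2019] applies Talagrand's transport inequality for this purpose. Our sharp constant comes from the symmetrized inequality of Fathi [2018]. Storing a short signature of each point is the idea behind compression for similarity queries [Ahlswede et al., 1997, Ingber et al., 2015]. Our signatures use a coupling of Hua et al. [2026]. We combine pairwise linear tests as in Goldenshluger et al. [2015], and Appendix E uses Maurey's sampling argument in the manner of Rudelson and Vershynin [2008].

## 3 THE COST OF CATEGORIZING $\ell_p$ PERTURBATIONS

### 3.1 PROBLEM SETTING

**Data distribution.** Let $\gamma=\mathcal N(0,I_d)$, and let $G$ denote a vector with this law. A *task* consists of an even number $N$ of independent centers $\mu_1,\dots,\mu_N\sim\gamma$. The first $N/2$ have label $+1$ and the others have label $-1$. A test input is
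$$x=\mu_a+\sigma Z,\qquad a\sim\mathrm{Unif}\{1,\dots,N\},\quad Z\sim\gamma,$$
and its label $y$ is that of $\mu_a$. The spread $\sigma\in[0,1]$ is arbitrary.

**Perturbation types.** The types are nonempty compact sets $\Delta_1,\dots,\Delta_k\subset\mathbb R^d$, with union $\Delta$. A classifier $f$ may be randomized, which covers noise added at inference. Its robust accuracy is
$$\mathbb E_{(x,y)}\inf_{\delta\in\Delta}\mathbb P[f(x+\delta)=y].$$
Two inputs can be moved to the same point exactly when their difference lies in the *confusion set*
$$K=\Delta-\Delta=\bigcup_{i,j}(\Delta_j-\Delta_i).$$

**Model size.** An *architecture* assigns a Borel classifier to each word of a binary prefix-free code. It may depend on $N$, $d$, $\sigma$ and the types, but not on the centers. A *trainer* sees the centers and outputs a word, possibly at random. The *size* is the expected word length times $\ln2$. For example, a fixed network with $P$ parameters of $b$ bits has size $Pb\ln2$. The size of a pipeline with separately stored components is the sum of their sizes.

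We write $\mathrm{Acc}(S)$ for the supremum of the robust accuracy, averaged over tasks, among all architectures and trainers of size at most $S$. Upper bounds on $\mathrm{Acc}(S)$ therefore hold with unlimited data and computation. A constant classifier has size 0 and accuracy $1/2$.

### 3.2 THE PRODUCT LAW

Let $1\le p\le2$ and $1/p+1/q=1$. The two types are the $\ell_p$ ball of radius $\epsilon_p$ and the $\ell_q$ ball of radius $\epsilon_q$.

**Theorem 1** (Product law). *Let $S^*=N\epsilon_p\epsilon_q$. For all $S\ge0$,*
$$\mathrm{Acc}(S)\le\frac12+\frac{S+\min\{S,d\}}{2S^*}.\tag{1}$$
*Suppose further that $\epsilon_p=\alpha u^{1/p}$ and $\epsilon_q=\alpha u^{1/q}$ for an integer $1\le u\le d$. Along any sequence with $\alpha\to0$ and $\epsilon_p\epsilon_q/(\ln N+d/N)\to\infty$, uniformly in $S$,*
$$\mathrm{Acc}(S)=\frac12+\frac12\min\Big\{1,\frac S{S^*}\Big\}+o(1).\tag{2}$$

For $\ell_1$ and $\ell_\infty$ attacks, $\alpha=\epsilon_\infty$ and $u=\epsilon_1/\epsilon_\infty$. The case $p=q=2$, $u=d$ gives the sharp threshold $N\epsilon_2^2$ for a single Euclidean attack.

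The proof has two parts. A small model reveals little about a typical center, so given the model, a positive and a negative center can be coupled to lie close together. Fathi's inequality bounds their mean squared distance by about $4S/N$. Any difference of length at most $2\sqrt{\epsilon_p\epsilon_q}$ is cancelled by an $\ell_p$ attack on one input and an $\ell_q$ attack on the other. This gives (1). Conversely, it suffices to store a sign pattern on $u$ coordinates that is weakly correlated with each positive center. The formal proof is in Appendix D.

**Corollary 1** (Size of the perturbation classifier). *Let $\epsilon_\infty\le1/8$, $\epsilon_1\le d/8$ and $d\ge600\ln(2N)$. There are specialists $M_{\ell_\infty}$ and $M_{\ell_1}$, each with accuracy at least $1-1/N$ against its own type, of total size*
$$S_M=O\big(N(\ln N+\epsilon_1^2/d)\big).$$
*Any pipeline built on them that has accuracy at least $1/2+\eta$ against the union has a perturbation classifier of size at least $\eta N\epsilon_1\epsilon_\infty-S_M$. In the regime of (2) with $u=o(d)$, this size is at least $(2\eta-o(1))N\epsilon_1\epsilon_\infty$.*

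By (2), the last bound is also the size of an optimal model that uses no pretrained specialists. For a concrete gap, take $\epsilon_1=\sqrt d$, $\epsilon_\infty=1/8$ and $N=d$. The specialists have size $O(N\ln N)$, while any constant advantage over guessing requires a perturbation classifier of size $\Omega(N\sqrt d)$.

## 4 NEAR-OPTIMAL PIPELINES FOR CONVEX TYPES

We now turn to general types. Write $Y\preceq Y'$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for every convex $\varphi$. Define the *escape probability*
$$\Phi_\lambda(\rho,K)=\sup\big\{\mathbb P[Y\notin K]:\ Y\preceq\lambda G,\ \ \mathbb E\|Y\|_2^2\le\rho\big\}.$$
Let $t=6\sqrt{\ln(Nk)}$, let $K_t$ be the closed Euclidean $t$-neighborhood of $K$, and let $S^+=S+\ln(S+1)+5$.

**Theorem 2** (Size–accuracy trade-off). *Let $S\ge0$.*

*(a) For any compact types,*
$$\mathrm{Acc}(S)\le\frac12+\frac12\,\Phi_2\Big(\frac{4(S+\min\{S,d\})}N,\ K\Big).$$

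*(b) If the types are also convex, then for every $0<\lambda<1$ there is a two-stage pipeline of size at most $S^+$ with accuracy at least*
$$\frac12+\frac12\,\Phi_\lambda\Big(\frac{4(1-\lambda^2)S}N,\ K_t\Big)-\frac1N.$$

Rescaling $Y$ gives $\Phi_{2/3}(\rho,K_t)=\Phi_2(9\rho,3K_t)$. Hence, for convex types, the function $Q(S,K)=\frac12+\frac12\Phi_2(8S/N,K)$ satisfies
$$\mathrm{Acc}(S)\le Q(S,K),\qquad \mathrm{Acc}(S^+)\ge Q(S,3K_t)-\frac1N.$$
The factor 3 does not depend on the dimension, the shapes of the types, or their number. We prove (a) in Appendix B and (b) in Appendix C.

### 4.1 THE PIPELINE AND ITS ADVERSARIAL TRADE-OFF

The pipeline stores a *sketch* $V_a\in\mathbb R^d$ of each positive center. Both stages read the same sketches. Call $a$ *protected* if $V_a\notin K_t$, and let $h_j(w)=\max_{\delta\in\Delta_j}\langle w,\delta\rangle$.

For protected $a$ and any $i,j$, the sketch is at distance more than $t$ from the compact convex set $\Delta_j-\Delta_i$. So there is a unit vector $w_{aij}$, determined by $V_a$, with
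$$\langle w_{aij},V_a+\delta\rangle>h_j(w_{aij})+t\qquad\text{for all }\delta\in\Delta_i.\tag{3}$$
An input $z$ *passes test* $(a,i,j)$ if $\langle w_{aij},z\rangle>h_j(w_{aij})+t/2$. This test compares cluster $a$ under attack $i$ with a negative input under attack $j$.

**Specialists.** $M_i(z)=+1$ if $z$ passes $(a,i,i)$ for some protected $a$. Otherwise $M_i(z)=-1$.

**Perturbation classifier.** Call type $i$ *plausible* for $z$ if one of the following holds:

- $(\mathrm P_i)$: for some protected $a$, the input passes $(a,i,j)$ for every $j$.
- $(\mathrm N_i)$: the input fails $(a,j,i)$ for every protected $a$ and every $j$.

$C_{adv}(z)$ is the first plausible type, or type 1 if there is none. The pipeline outputs $M_{C_{adv}(z)}(z)$.

Conditions $(\mathrm P_i)$ and $(\mathrm N_j)$ cannot both hold, because they disagree on a test $(a,i,j)$. Moreover, $(\mathrm P_i)$ forces $M_i=+1$ and $(\mathrm N_j)$ forces $M_j=-1$. Thus all plausible types give the same prediction. Appendix C shows that, on negative and protected clusters, the true type is plausible and gives the correct label with high probability, whatever the perturbation. An adversary may fool $C_{adv}$, but only by routing the input to another specialist that is correct. This extends the trade-off in Theorem 2 of Maini et al. [2022] to arbitrary convex types.

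## 5 BEYOND $\ell_p$ ATTACKS

### 5.1 PIXEL AND FREQUENCY ATTACKS

Let $H$ be an orthogonal matrix with entries bounded by $\sqrt{2/d}$ in absolute value, such as the discrete cosine or Walsh–Hadamard transform. Let
$$\Delta_1=\{\delta:\|\delta\|_\infty\le\epsilon\},\qquad\Delta_2=\{\delta:\|H\delta\|_\infty\le\epsilon\}.$$

**Theorem 3** (Pixel and frequency attacks). *Let $\epsilon\le1/8$ and $d\ge600\ln(2N)$.*

*(a) Against either type alone, size $O(N\ln N)$ suffices for accuracy $1-1/N$.*

*(b) Against the union,*
$$\mathrm{Acc}(S)\le\frac12+36\Big(\frac{S\ln^2(4d)}{\epsilon^4Nd}\Big)^{1/4}.$$

*(c) If $d$ is a power of 4 and $H$ is the Walsh–Hadamard transform, then size $O(N(\epsilon^4d+\ln N))$ suffices for accuracy $1-1/N$ against the union.*

Part (b) needs the Gaussian domination in Theorem 2. For the Walsh–Hadamard transform, the largest centered Euclidean ball in $K$ has radius at most $2\epsilon d^{1/4}$, which could only give a size bound of order $\epsilon^2N\sqrt d$. We show that the short vectors outside $K$ are too few for a dominated displacement to use. The proof is in Appendix E.

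### 5.2 MANY PERTURBATION TYPES

Let $k\ge2$. Split $\mathbb R^d$ into blocks of $b$ coordinates, one block for each pair $\{i,j\}$ with $1\le i\le j\le k$. Fix any $R\ge2k\epsilon$. Let $\Delta_i$ be a product of centered Euclidean balls, of radius 0 on block $\{i,i\}$, radius $\epsilon$ on blocks $\{i,j\}$ with $j\ne i$, and radius $R$ on all other blocks.

**Theorem 4** (Quadratic growth). *Suppose $\ln(Nk)\ll\epsilon^2\ll b\ll N\epsilon^2$. For accuracy $1-1/N$, size $O(N\ln N)$ suffices against one type, and size $(1+o(1))N\epsilon^2$ suffices against any two. Against all $k$ types, (2) holds with $S^*=\binom k2N\epsilon^2$.*

Here every pair of types is paid for separately, so the hardest pair does not determine the cost. Neither does the convex hull of the types, which for $k\ge3$ contains a ball of the arbitrarily large radius $R/k$. The proof is in Appendix F.

## 6 CONCLUSION

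On random Gaussian mixtures, robustness to a union of types can cost far more than robustness to all of its members separately. For $\ell_1$ and $\ell_\infty$ attacks in the regime of Theorem 1, the cost per cluster is asymptotically the product of the two budgets. Categorization is a near-optimal way to organize a defense against convex types, but small specialists leave the cost of the interactions to the perturbation classifier.

These results concern description length on a random model of data, and they do not contradict the gains of PROTECTOR on image benchmarks. Efficient trainers that attain the sharp constant, an exact law for all convex types, and the logarithmic gap in Theorem 3 remain open.

## A PRELIMINARIES

Throughout, $|\cdot|$ is the Euclidean norm and information is measured in nats. The order $\preceq$ is preserved when an independent vector is added to both sides. By Jensen's inequality, $\mathbb E[Y\mid\mathcal F]\preceq Y$. We use three published results.

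**Symmetrized transport inequality** [Fathi, 2018]. If $\nu$ is a centered probability measure on $\mathbb R^d$ and $\nu'$ is any probability measure, then
$$W_2^2(\nu,\nu')\le2\,\mathrm{KL}(\nu\|\gamma)+2\,\mathrm{KL}(\nu'\|\gamma).$$
Now let $\nu,\nu'$ have means $m,m'$. Centering both lowers the divergences by $|m|^2/2$ and $|m'|^2/2$, and lowers $W_2^2$ by $|m-m'|^2\le2|m|^2+2|m'|^2$. Therefore
$$W_2^2(\nu,\nu')\le2\,\mathrm{KL}(\nu\|\gamma)+2\,\mathrm{KL}(\nu'\|\gamma)+|m|^2+|m'|^2,\qquad|m|^2\le2\,\mathrm{KL}(\nu\|\gamma).\tag{4}$$

**Variance inequality** [Brascamp and Lieb, 1976]. If $X$ has a log-concave density with respect to $\gamma$, then $\mathrm{Var}\langle w,X\rangle\le1$ for every unit vector $w$. Applying this to all exponential tilts of $X$ gives
$$\mathbb E\,e^{\theta\langle w,X-\mathbb EX\rangle}\le e^{\theta^2/2}\qquad(\theta\in\mathbb R).\tag{5}$$

**One-shot lossy coding** [Li and El Gamal, 2018, Theorem 2]. Suppose a source and a reproduction have a joint law with mutual information $I$ bits and expected distortion at most $D$. For every $L>I+\log_2(I+1)+6$, some prefix-free code with a randomized encoder has expected length at most $L$ bits and expected distortion at most $D$. In our units, mutual information at most $S$ nats gives size at most $S^+$.

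## B LIMITS OF SMALL MODELS (THEOREM 2(a))

Fix an architecture and a trainer of size at most $S$, and let $W$ be the trained word.

**Information per center.** The centers are independent, so
$$\sum_aI(\mu_a;W)\le I(\mu_1,\dots,\mu_N;W)\le S.$$
The last step holds because the entropy of a prefix-free word is at most its expected length.

Let $\nu_W^+$ be the law, given $W$, of a uniformly chosen positive center. Define $\nu_W^-$ likewise. Each averages to $\gamma$ over $W$. By convexity of the divergence,
$$\mathbb E\big[\mathrm{KL}(\nu_W^+\|\gamma)+\mathrm{KL}(\nu_W^-\|\gamma)\big]\le\frac2N\sum_aI(\mu_a;W)\le\frac{2S}N.$$

The mean $m_W^+$ of $\nu_W^+$ is the conditional expectation of an average of $N/2$ independent standard Gaussians. Hence $\mathbb E|m_W^+|^2\le2d/N$, and the same holds for $m_W^-$. Combining this with the second inequality in (4),
$$\mathbb E\big[|m_W^+|^2+|m_W^-|^2\big]\le\frac{4\min\{S,d\}}N.$$

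**The coupling.** Given $W$, draw $(X,X')$ from an optimal $W_2$ coupling of $\nu_W^+$ and $\nu_W^-$. Put $Y=X-X'$. By (4),
$$\mathbb E|Y|^2\le\frac{4(S+\min\{S,d\})}N.$$
Both $X$ and $X'$ have law $\gamma$. For convex $\varphi$ we therefore have
$$\mathbb E\varphi(Y)\le\tfrac12\mathbb E\varphi(2X)+\tfrac12\mathbb E\varphi(-2X')=\mathbb E\varphi(2G),$$
so $Y\preceq2G$.

**The attack.** Let $f_W$ be the trained classifier, and define
$$g_W^\pm(v)=\mathbb E_Z\inf_{\delta\in\Delta}\mathbb P[f_W(v+\sigma Z+\delta)=\pm1].$$
The expected robust accuracy equals $\frac12\mathbb E[g_W^+(X)+g_W^-(X')]$. If $Y\in K$, then $X+\delta=X'+\delta'$ for some $\delta,\delta'\in\Delta$. Using the same $Z$ in both terms gives $g_W^+(X)+g_W^-(X')\le1$. Otherwise the sum is at most 2. The accuracy is thus at most $\frac12+\frac12\mathbb P[Y\notin K]$. ∎

## C ROBUSTNESS OF THE PIPELINE (THEOREM 2(b))

### C.1 SKETCHING A CENTER

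**Lemma 1.** *Let $V$ be finitely supported, with $V\preceq\lambda G$ and $0<\lambda<1$. There is a coupling of $V$ and $\mu\sim\gamma$ such that:*

1. *given $V$, the vector $\mu$ has mean $V$ and a log-concave density with respect to $\gamma$;*
2. *$I(V;\mu)\le\mathbb E|V|^2/(2(1-\lambda^2))$.*

The coupling and item 1 are Proposition 3.3 of Hua et al. [2026]. We include their variational argument for completeness, and then prove the information bound.

*Proof.* Let $V$ take the values $v_l$ with probabilities $p_l>0$. For scalars $c_l$ and vectors $b_l$, define
$$\psi(x)=\ln\sum_lp_le^{c_l+\langle b_l,x\rangle},\qquad F(c,b)=\sum_lp_l\big(c_l+\langle b_l,v_l\rangle\big)-\mathbb E\psi(G).$$
Since $\mathbb EV=0$, adding a common constant to the $c_l$ or a common vector to the $b_l$ leaves $F$ unchanged. We may therefore restrict to the subspace where $\sum p_lc_l=0$ and $\sum p_lb_l=0$.

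On this subspace, $A(x)=\max_l(c_l+\langle b_l,x\rangle)$ is convex and nonnegative, and
$$\sum_lp_l\big(c_l+\langle b_l,v_l\rangle\big)=\lambda\sum_lp_l\big(c_l+\langle b_l,v_l/\lambda\rangle\big)\le\lambda\,\mathbb EA(V/\lambda)\le\lambda\,\mathbb EA(G).$$
Also $\psi\ge A+\ln\min_lp_l$. Hence
$$F\le-(1-\lambda)\,\mathbb EA(G)-\ln\min_lp_l.$$
As a function of $(c,b)$ on the subspace, $\mathbb EA(G)$ is continuous, positively homogeneous, and positive away from the origin. So $F$ attains its maximum.

At a maximizer, put $f_l(x)=e^{c_l+\langle b_l,x\rangle-\psi(x)}$. The first-order conditions are $\mathbb Ef_l(G)=1$ and $\mathbb E[Gf_l(G)]=v_l$. Each $f_l$ is log-concave, and $\sum_lp_lf_l=1$. Given $V=v_l$, draw $\mu$ with density $f_l$ with respect to $\gamma$. This proves item 1, and gives $I(V;\mu)=F(c,b)$.

For item 2, let $\tau^2=1-\lambda^2$ and $U=V+\tau G'$, where $G'\sim\gamma$ is independent of $V$ and $G$. Then $U\preceq\lambda G+\tau G'$, which has law $\gamma$. Since $\psi$ is convex, $\mathbb E\psi(U)\le\mathbb E\psi(G)$. Write $f_V$ for $f_l$ when $V=v_l$. Since $\mathbb E[U\mid V]=V$,
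$$F(c,b)\le\mathbb E\ln f_V(U)\le I(V;U)\le\frac{\mathbb E|V|^2}{2\tau^2}.$$
The second step is Gibbs' inequality for the probability vector $(p_lf_l(U))_l$. The third bounds the mutual information by the expected divergence of $\mathcal N(V,\tau^2I_d)$ from $\mathcal N(0,\tau^2I_d)$. ∎

### C.2 ACCURACY AND SIZE

Let $\rho=4(1-\lambda^2)S/N$ and $\Phi=\Phi_\lambda(\rho,K_t)$. Choose an admissible $Y$ with $\mathbb P[Y\notin K_t]>\Phi-1/(2N)$.

Take conditional expectations of $Y$ along refining finite partitions that generate the Borel sets. They remain admissible and converge to $Y$ almost surely. Since $K_t$ is closed, one of them, $V$, satisfies $\mathbb P[V\notin K_t]\ge\Phi-1/N$.

Couple each positive center with a copy $V_a$ of $V$ by Lemma 1, independently across centers. Build the pipeline of Section 4.1 from these sketches.

**Positive inputs.** Let $x=\mu_a+\sigma Z$ and condition on a protected sketch $V_a$. By (5), $\langle w_{aij},x-V_a\rangle$ is centered and subgaussian with variance proxy $1+\sigma^2\le2$. It is below $-t/2$ with probability at most $e^{-t^2/16}\le(Nk)^{-2}$.

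Except with probability $N^{-2}$, none of these $k^2$ events occurs. Then (3) shows that $x+\delta$ satisfies $(\mathrm P_i)$ for every $i$ and every $\delta\in\Delta_i$. The pipeline outputs $+1$ on all of $x+\Delta$.

**Negative inputs.** A negative input $x$ has law $\mathcal N(0,(1+\sigma^2)I_d)$ and is independent of the sketches. There are at most $Nk^2/2$ tests. So, except with probability $1/(2N)$, all of them have $\langle w_{aij},x\rangle\le t/2$. Then $x+\delta$ satisfies $(\mathrm N_j)$ for every $j$ and every $\delta\in\Delta_j$. The pipeline outputs $-1$ on all of $x+\Delta$.

The expected accuracy is therefore at least
$$\frac12+\frac12\Big(\Phi-\frac1N\Big)-\frac1{2N}=\frac12+\frac\Phi2-\frac1N.$$

**Size.** By Lemma 1, the mutual information between the task and the tuple of sketches is at most
$$\frac N2\cdot\frac\rho{2(1-\lambda^2)}=S.$$
Apply one-shot lossy coding with the task as the source, the tuple as the reproduction, and the robust error of the resulting pipeline as the distortion. This gives the same accuracy guarantee at size at most $S^+$. ∎

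## D THE PRODUCT LAW (THEOREM 1 AND COROLLARY 1)

### D.1 WHEN THE TWO BOUNDS MEET

**Lemma 2.** *Consider compact convex types.*

*(i) If $K$ contains the centered Euclidean ball of radius $r>0$, then*
$$\mathrm{Acc}(S)\le\frac12+\frac{2(S+\min\{S,d\})}{Nr^2}.$$

*(ii) Let $e_1,\dots,e_m$ be orthonormal and $0<\beta\le3/4$. If every vector $\beta\sum_l\pm e_l$ lies outside $K_t$, then*
$$\mathrm{Acc}(S^+)\ge\frac12+\frac12\min\Big\{1,\frac{(4-2\pi\beta^2)S}{N\beta^2m}\Big\}-\frac1N.$$
*In particular, size $O(N\beta^2m+1)$ suffices for accuracy $1-1/N$.*

*(iii) Suppose both hypotheses hold along a sequence with $\beta\to0$, $\beta^2m/r^2\to1$, $N\to\infty$ and $d=o(Nr^2)$. Then (2) holds uniformly in $S$, with $S^*=Nr^2/4$.*

*Proof.* Part (i) follows from Theorem 2(a) and Markov's inequality.

For (ii), let $\lambda=\beta\sqrt{\pi/2}<1$ and $Y=\beta\sum_l\mathrm{sign}\langle e_l,G\rangle\,e_l$. This is the conditional expectation of $\lambda G$ given the signs, so $Y\preceq\lambda G$. Independently keep $Y$ with probability $\theta$, and otherwise replace it by its mean 0. The result is still dominated by $\lambda G$. It has second moment $\theta\beta^2m$ and lies outside $K_t$ with probability at least $\theta$. Apply Theorem 2(b) with the largest admissible $\theta\le1$.

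For (iii), the upper bound follows from (i) and $\mathrm{Acc}\le1$. For the lower bound, monotonicity lets us assume $S\le2S^*$. Put $S'=S-\ln(S+1)-5$. Since $S^*\to\infty$, we have $S-S'=o(S^*)$ uniformly. If $S'\ge0$, then $(S')^+\le S$ and we apply (ii) to $S'$. Otherwise a constant classifier suffices. ∎

For origin-symmetric types, we check the hypothesis of (ii) using
$$\mathrm{dist}(v,K)\ge|v|-2\max_ih_i(v/|v|).\tag{6}$$

### D.2 PROOF OF THEOREM 1

The sum of the two balls is contained in $K$. By the AM–GM and Hölder inequalities, its support function satisfies
$$\epsilon_p\|w\|_q+\epsilon_q\|w\|_p\ge2\sqrt{\epsilon_p\epsilon_q\|w\|_p\|w\|_q}\ge2\sqrt{\epsilon_p\epsilon_q}\,|w|.$$
So $K$ contains the ball of radius $r=2\sqrt{\epsilon_p\epsilon_q}$, and Lemma 2(i) gives (1).

In the regime of (2), $r=2\alpha\sqrt u$ and $t=o(r)$. Take $m=u$ coordinate vectors and $\beta=(r+2t)/\sqrt u$. For $v=\beta\sum_l\pm e_l$, both support functions equal $\alpha\sqrt u$ at $v/|v|$. By (6), $\mathrm{dist}(v,K)\ge2t$.

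Moreover, $\beta=2\alpha(1+o(1))\to0$ and $\beta^2m/r^2\to1$. The hypotheses give $d=o(Nr^2)$. They also force $N\to\infty$, since $r^2\le4\alpha^2d$. Lemma 2(iii) gives (2). ∎

### D.3 PROOF OF COROLLARY 1

We apply Lemma 2(ii) with $k=1$, so $t=6\sqrt{\ln N}$.

For the $\ell_\infty$ specialist, take $\beta=1/2$ and $m=\lfloor16t^2\rfloor+1\le d$ coordinate vectors. By (6), the distance to $K$ is at least $\sqrt m/2-2\epsilon_\infty\sqrt m\ge\sqrt m/4>t$. The size is $O(N\ln N)$.

For the $\ell_1$ specialist, take all $d$ coordinate vectors and $\beta=2\epsilon_1/d+2t/\sqrt d\le3/4$. The distance is at least $\beta\sqrt d-2\epsilon_1/\sqrt d=2t$. The size is $O(N(\epsilon_1^2/d+\ln N))$.

A pipeline that adds a perturbation classifier of size $S_C$ has size $S=S_C+S_M$. By (1), accuracy $1/2+\eta$ requires both $S\ge\eta S^*$ and $S\ge2\eta S^*-d$. The first inequality is the general claim. In the regime of (2) with $u=o(d)$, we have $\epsilon_1^2/d=\epsilon_1\epsilon_\infty u/d$, so $S_M+d=o(S^*)$. The second inequality then gives the last claim. ∎

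## E PIXEL AND FREQUENCY ATTACKS (THEOREM 3)

**Part (a).** Use the $\ell_\infty$ specialist of Appendix D.3, in the coordinate basis for $\Delta_1$ and in the basis of rows of $H$ for $\Delta_2$.

**Part (b).** Let
$$T=\{w:\|w\|_1+\|Hw\|_1\le1\},\qquad L=\ln(4d),\qquad u_0=d^{-1/4}.$$
The convex set $\Delta_1+\Delta_2\subset K$ has support function $\epsilon(\|w\|_1+\|Hw\|_1)$. Hence $v\notin K$ implies $\sup_{w\in T}\langle w,v\rangle>\epsilon$. Also, every $w\in T$ satisfies
$$|w|^2\le\|Hw\|_1\|Hw\|_\infty\le\sqrt{2/d}\,\|Hw\|_1\|w\|_1\le u_0^2.$$

*Covering $T$.* Fix $0<u\le u_0$ and $w\in T$. Let $\zeta$ be the $l$-th coordinate vector times $\mathrm{sign}(w_l)$ with probability $|w_l|$, and 0 with the remaining probability. Let $\tilde w$ be the average of $n=\lceil64L/(du^4)\rceil$ independent copies of $\zeta$.

By Hoeffding's inequality and a union bound,
$$\mathbb P\big[\|H(\tilde w-w)\|_\infty>u^2/4\big]\le2d\,e^{-ndu^4/64}\le\tfrac12.$$
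So we can assign to each $w$ an average $\tilde w$ with $\|H(\tilde w-w)\|_\infty\le u^2/4$. There are at most $(2d+1)^n$ possible averages. If $w,w'\in T$ receive the same one, then
$$|w-w'|^2\le\|H(w-w')\|_1\|H(w-w')\|_\infty\le u^2.$$
Thus $T$ has a Euclidean $u$-net of cardinality at most $\exp(65L^2/(du^4))$.

*Chaining.* Let $Y\preceq2G$ and $\mathbb E|Y|^2\le\rho$, where we may assume $\rho>0$. Put $u_j=2^{-j}u_0$. Let $\pi_0w=0$, and for $j\ge1$ let $\pi_jw$ be a nearest point to $w$ in the $u_j$-net.

The increments $\pi_jw-\pi_{j-1}w$ have norm at most $3u_j$ and take at most $\exp(130L^2/(du_j^4))$ values. A maximum of linear functions is convex, so the Gaussian maximal inequality gives
$$\mathbb E\max_{w\in T}\langle\pi_jw-\pi_{j-1}w,Y\rangle\le2\cdot3u_j\cdot\frac{\sqrt{260}\,L}{\sqrt d\,u_j^2}\le\frac{97L}{\sqrt d\,u_j}.$$
Summing over $j\le J$ and bounding the remainder by Cauchy–Schwarz,
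$$\mathbb E\sup_{w\in T}\langle w,Y\rangle\le\frac{194L}{\sqrt d\,u_J}+u_J\sqrt\rho.$$
For $J=0$ the first term can be omitted.

Let $u_*=\sqrt{194L}\,(d\rho)^{-1/4}$. Take $J=0$ if $u_*\ge u_0$, and otherwise take $J$ with $u_*/2<u_J\le u_*$. In both cases the bound is at most $3u_*\sqrt\rho\le42\sqrt L\,(\rho/d)^{1/4}$. Markov's inequality gives
$$\Phi_2(\rho,K)\le\frac{42\sqrt L}\epsilon\Big(\frac\rho d\Big)^{1/4}.$$
Theorem 2(a) with $\rho=8S/N$ proves (b), since $21\cdot8^{1/4}<36$.

**Part (c).** Let $m$ be the smallest power of 4 with $m\ge(8\epsilon)^4d$ and $m>16t^2$. The hypotheses give $m\le d$. Write $d=4^gm$, so that $H=H_m\otimes H_4^{\otimes g}$.

The unit vector $\xi=(1,1,0,0)/\sqrt2$ has $H_4\xi=(1,0,1,0)/\sqrt2$, and both have $\ell_1$ norm $\sqrt2$. Hence every unit vector $w$ in the $m$-dimensional space $\mathbb R^m\otimes\xi^{\otimes g}$ satisfies
$$\epsilon\max\{\|w\|_1,\|Hw\|_1\}\le\epsilon\sqrt m\,(d/m)^{1/4}\le\sqrt m/8.$$
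Apply Lemma 2(ii) to an orthonormal basis of this space, with $\beta=1/2$. By (6), the distance to $K$ is at least $\sqrt m/4>t$. The size is $O(Nm)=O(N(\epsilon^4d+\ln N))$. ∎

The first inequality in the last display, taken with $m=1$, gives the bound $2\epsilon d^{1/4}$ on the inscribed radius quoted in Section 5.1.

## F MANY PERTURBATION TYPES (THEOREM 4)

**One type.** The set $\Delta_i-\Delta_i$ projects to 0 on block $\{i,i\}$. Apply Lemma 2(ii) on that block with $\beta=2t/\sqrt b$. The size is $O(N\ln N)$.

**Two types.** For $i\ne j$, each of $\Delta_i-\Delta_i$, $\Delta_j-\Delta_j$ and $\Delta_j-\Delta_i$ projects into the ball of radius $2\epsilon$ on block $\{i,j\}$. Apply Lemma 2(ii) on that block with $\beta=2(\epsilon+t)/\sqrt b$. The distance to $K$ is at least $2t$. Since $\beta\to0$ and $t=o(\epsilon)$, size $(1+o(1))N\epsilon^2$ suffices.

**All types.** Use $\beta=2(\epsilon+t)/\sqrt b$ on all $m=\binom k2b$ coordinates of the blocks with $i\ne j$. The same projections show that every signed vector is at distance at least $2t$ from $K$.

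Let $r^2=4\epsilon^2\binom k2$ and suppose $|v|\le r$. Some block $\{i,j\}$ with $i\ne j$ carries norm at most $2\epsilon$. Every other block carries norm at most $r\le R$, and one of $\Delta_i,\Delta_j$ has radius $R$ there. So $v\in\Delta_j-\Delta_i\subset K$.

The hypotheses give $\beta\to0$, $\beta^2m/r^2\to1$, $N\to\infty$ and $d=o(Nr^2)$. Lemma 2(iii) yields (2) with $S^*=\binom k2N\epsilon^2$. ∎

Finally, if $k\ge3$, then on every block some type has radius $R$. There are at most $k^2$ blocks, so by Cauchy–Schwarz the convex hull of $\Delta$ contains the ball of radius $R/k$, as stated in Section 5.2.
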